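\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{A simple approximation scheme for a fixed number of\\
parallel two-stage flowshops under makespan constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(m,2)$-Flowshop-Packing problem asks for a most profitable set of two-stage jobs that $m$ identical two-stage flowshops can finish by a common deadline. Tong, Xu and Zhang stated that it has a polynomial-time approximation scheme (PTAS) for every fixed $m$. We give a short proof of this theorem. Once some jobs are placed on a flowshop, the deadline is equivalent to three knapsack constraints on the other jobs, up to the deletion of one of those jobs. The standard rounding of a linear program then completes the proof, and no critical job has to be guessed. The argument also closes a gap in the arXiv version of the original proof, whose rounded solutions can miss the deadline.
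\end{abstract}

\section{Introduction}\label{sec_introduction}

We consider $m$ identical two-stage flowshops and $n$ jobs. Job $i$ needs $a_i$ time units on the first machine of a flowshop and then $b_i$ time units on the second machine of the same flowshop. It earns a profit $p_i$ if it is processed. In the \emph{$(m,2)$-Flowshop-Packing} problem we select jobs of maximum total profit, subject to finishing all of them by time $1$. The model comes from cloud computing, where a server first reads the requested data and then transmits it \cite{CHG21,WCW19}.

A \emph{polynomial-time approximation scheme} (PTAS) returns, for every fixed $\epsilon\in(0,1)$ and in polynomial time, a feasible solution with at least $1-\epsilon$ times the optimal profit.

Dawande et al.\ \cite{DGR06} obtained the ratio $1/3-\epsilon$ for one flowshop. Chen et al.\ \cite{CHG21} obtained $1/2-\epsilon$ for every fixed $m$ and asked for a PTAS. The main theorem of Tong, Xu and Zhang \cite[Theorem~3]{TXZ22} states that a PTAS exists for every fixed $m$, and theirs is the only earlier proof we know of. They guess the most profitable jobs of an optimal solution and, on each flowshop, a \emph{critical} job that determines the makespan. A linear program with one makespan constraint per flowshop selects the other jobs. However, the selected set can have a different critical job from the guessed one, and it can then miss the deadline. Remark~\ref{remark_gap} gives single-flowshop instances on which every set rounded from their linear program is infeasible.\footnote{All comments on \cite{TXZ22}, and all statement numbers, refer to its arXiv version.}

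We prove the full theorem by a shorter argument. For every fixed $m$, our scheme meets the deadline and achieves the ratio $1-\epsilon$ by solving at most $(mn+1)^{\lceil 4m/\epsilon\rceil}$ linear programs. The exponent has the same order $O(m/\epsilon)$ as in \cite{TXZ22}, once the error $(m+1)\epsilon$ there is rescaled to $\epsilon$.

The idea is to impose three obvious necessary conditions on each flowshop. Two of them say that neither machine has load above $1$. The third says that the makespan of the guessed jobs, plus the shorter operation of every other selected job, is at most $1$. We show that these conditions become sufficient after deleting a single job: among the jobs that were not guessed, the one whose shorter operation is longest. That job is cheap, so we can afford to lose it.

The proof needs no enumeration of critical jobs, no second linear program, no estimate of Stirling numbers and no feasibility test on the rounded solutions. Table~\ref{table_compare} compares the two schemes.

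\begin{table}[ht]
\centering
\caption{The two schemes for a fixed number $m$ of flowshops.}\label{table_compare}
\medskip
\begin{tabular}{|l|l|l|}
\hline
 & Tong et al.\ \cite{TXZ22} & This paper\\ \hline
Profitable jobs guessed for ratio $1-\epsilon$ & $O(m/\epsilon)$ & $O(m/\epsilon)$\\ \hline
Critical jobs guessed & $m+1$ & none\\ \hline
Knapsack constraints per flowshop & $1$ & $3$\\ \hline
Cheap jobs discarded & at most $m+1$ & at most $4m$\\ \hline
Rounded solution meets the deadline & not always & always\\ \hline
\end{tabular}
\end{table}

\paragraph{Organization}
Section~\ref{sec_related} describes the earlier work closest to our proof, and Section~\ref{sec_preliminary} states the two classical facts that we use. Section~\ref{sec_one} proves the key lemma, which concerns a single flowshop. Section~\ref{sec_ptas} derives the PTAS, and Section~\ref{sec_conclusion} concludes.

\section{Related Work}\label{sec_related}

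\paragraph{The Parallel Two-stage Flowshop Scheduling problem}
Here all jobs must be processed and the makespan is minimized. Johnson \cite{Joh54} solved the case $m=1$. There is a fully polynomial-time approximation scheme for fixed $m$ (see, e.g., \cite{WCW19}) and a PTAS when $m$ is part of the input \cite{DJL20}. Recently, Fan and Pan \cite{FP26} gave a fast $(2-\frac{1}{2m})$-approximation algorithm.

The elementary estimates behind our Lemma~\ref{lemma_three} also occur in the analysis of Fan and Pan. Their Lemma~4 bounds the makespan by one machine load plus the shorter operation of the critical job. Their Appendix~E.1 uses that every job contributes at least its shorter operation to the makespan, with equality when that operation is shorter than both operations of the critical job. Our contribution is to combine these estimates with the deletion of one job, which turns the deadline into three linear constraints.

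\paragraph{The Multidimensional Knapsack problem}
Frieze and Clarke \cite{FC84} gave a PTAS for the Knapsack problem with a fixed number of constraints. It guesses the most profitable items and rounds down a basic solution of a linear program for the others. Patt-Shamir and Rawitz \cite{PR09} extended it to the multiple-choice version. Tong et al.\ \cite{TXZ22} applied this kind of guessing and rounding, together with Johnson's order, to the present problem. The guessing and the count of fractional jobs in Section~\ref{sec_ptas} follow these papers. We give both steps in full.

\section{Preliminary}\label{sec_preliminary}

We write $[n]=\{1,\dots,n\}$ and identify each job with its index. Job $i$ is given by nonnegative rationals $(a_i,b_i,p_i)$, and
\[
c_i=\min\{a_i,b_i\}
\]
is the length of its shorter operation. For a job set $S$, let $a(S)$, $b(S)$, $c(S)$ and $p(S)$ be the corresponding sums over $S$.

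A machine processes one operation at a time without preemption, and the second operation of a job can start only after the first has ended. Let $C(S)$ be the minimum \emph{makespan} of $S$ on one flowshop, that is, the earliest time by which all jobs of $S$ can be finished. In particular, $C(\emptyset)=0$ and $C(S)\ge\max\{a(S),b(S)\}$.

\begin{definition}[The $(m,2)$-Flowshop-Packing problem]
A feasible solution consists of pairwise disjoint sets $S_1,\dots,S_m\subseteq[n]$ with $C(S_j)\le1$ for all $j\in[m]$. The task is to maximize its profit $\sum_{j\in[m]}p(S_j)$. The maximum is denoted by $\OPT$.
\end{definition}

We number the jobs once in \emph{Johnson's order}. The \emph{first block} consists of the jobs with $a_i\le b_i$, sorted by nondecreasing $c_i=a_i$. It is followed by the \emph{second block}, which consists of the jobs with $a_i>b_i$, sorted by nonincreasing $c_i=b_i$. Ties are broken arbitrarily. Every subset of the jobs is then in Johnson's order as well.

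\begin{theorem}[Johnson \cite{Joh54}]\label{thm_johnson}
Processing a nonempty job set $S$ in Johnson's order, with each operation started as early as possible, minimizes its makespan on one flowshop. This makespan is
\[
C(S)=\max_{s\in S}L_s(S),\qquad\text{where}\quad
L_s(S)=\sum_{i\in S,\ i\le s}a_i+\sum_{i\in S,\ i\ge s}b_i .
\]
\end{theorem}

The second fact concerns a rational linear program with nonnegative variables and $r$ further equations or inequalities. If its feasible region is nonempty and bounded, then an optimal basic feasible solution can be found in polynomial time, and such a solution has at most $r$ positive variables \cite{GLS88}.

\section{Three constraints for the (1,2)-Flowshop-Packing problem}\label{sec_one}

Suppose that a set $G$ of jobs has been placed on a flowshop and that we wish to add a set $R$. Let $R^-$ be obtained from $R$ by deleting one job with the largest value of $c_i$, and let $R^-=\emptyset$ if $R=\emptyset$.

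\begin{lemma}\label{lemma_three}
For disjoint job sets $G$ and $R$, consider the inequalities
\begin{equation}\label{eq_three}
a(G)+a(R)\le1,\qquad b(G)+b(R)\le1,\qquad C(G)+c(R)\le1 .
\end{equation}
\begin{enumerate}
\item If $C(G\cup R)\le1$, then \eqref{eq_three} holds.
\item If \eqref{eq_three} holds, then $C(G\cup R^-)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, the first two inequalities bound the machine loads. If $G=\emptyset$, the third follows from the first. Otherwise choose $s\in G$ with $L_s(G)=C(G)$. Each job $i\in R$ contributes $a_i$ or $b_i$ to $L_s(G\cup R)$, so $C(G)+c(R)\le L_s(G\cup R)\le1$.

Part 2 is immediate if $R=\emptyset$. Otherwise let $w$ be the deleted job and let $S=G\cup R^-$. We show that $L_s(S)\le1$ for every $s\in S$.

\emph{Case 1: $c_s\le c_w$.} If $s$ is in the first block, then $a_i\le b_i$ for all $i<s$, and $a_s=c_s\le b_w$. Hence
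\[
L_s(S)\le a_s+b(S)\le b_w+b(S)=b(G)+b(R)\le1 .
\]
If $s$ is in the second block, then $b_i<a_i$ for all $i>s$, and $b_s=c_s\le a_w$. Hence $L_s(S)\le a(S)+a_w=a(G)+a(R)\le1$.

\emph{Case 2: $c_s>c_w$.} Then $c_i<c_s$ for every $i\in R$, so $s\in G$. By the definition of Johnson's order, a job $i$ with $c_i<c_s$ precedes $s$ if $i$ is in the first block, and follows $s$ if $i$ is in the second block. Either way, a job $i\in R^-$ contributes exactly $c_i$ to $L_s(S)$. Hence
\[
L_s(S)=L_s(G)+c(R^-)\le C(G)+c(R)\le1 .\qedhere
\]
\end{proof}

The following remark, which is not needed for the proof, explains why a single constraint at a guessed critical job cannot replace \eqref{eq_three}.

\begin{remark}\label{remark_gap}
Take $m=1$, with $2N$ copies of the job $(0,1/N,1)$ followed by $2N$ copies of $(1/N,0,1)$. A set is feasible exactly when it has at most $N$ jobs of each type, so $\OPT=2N$.

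Algorithm~1 of \cite{TXZ22} guesses a critical job $s$ and imposes the single makespan constraint $\sum_{i\le s}a_ix_i+\sum_{i\ge s}b_ix_i\le1$. Since all profits are equal, it excludes no job in advance. Whichever type $s$ has, every job of the other type has coefficient $0$ in this constraint. Every optimal solution of the linear program therefore selects all $2N$ of those jobs, which puts load $2$ on one machine. The algorithm's final test rejects all these candidates, and only its enumerated sets of at most $(1+\epsilon)/\epsilon$ jobs remain. For fixed $\epsilon$, its ratio thus tends to $0$ as $N$ grows.
\end{remark}

\section{PTAS for the (m,2)-Flowshop-Packing problem}\label{sec_ptas}

Let $\epsilon\in(0,1)$ and $k=\lceil4m/\epsilon\rceil$. A \emph{guess} is a feasible solution $(G_1,\dots,G_m)$ whose union $G$ has at most $k$ jobs. Its set of \emph{cheap} jobs is
\[
Q=\{\,i\in[n]\setminus G : p_i\le p(G)/k\,\}.
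\]
The following linear program, denoted by $\LP$, imposes \eqref{eq_three} on every flowshop. For $i\in Q$ and $j\in[m]$, the variable $x_{ij}\ge0$ is the fraction of job $i$ placed on flowshop $j$, and $x_{i0}\ge0$ is the fraction rejected.
\begin{align*}
\max\quad & \textstyle\sum_{i\in Q}\sum_{j\in[m]}p_ix_{ij}\\
\text{s.t.}\quad
& \textstyle\sum_{i\in Q}a_ix_{ij}\le1-a(G_j), && j\in[m],\\
& \textstyle\sum_{i\in Q}b_ix_{ij}\le1-b(G_j), && j\in[m],\\
& \textstyle\sum_{i\in Q}c_ix_{ij}\le1-C(G_j), && j\in[m],\\
& \textstyle\sum_{j=0}^{m}x_{ij}=1, && i\in Q.
\end{align*}
Its feasible region is bounded, and it is nonempty because all cheap jobs can be rejected. Let $x$ be an optimal basic feasible solution and let $\OPT_{\LP}$ be its value, which is $0$ if $Q=\emptyset$. For $j\in[m]$, put
\begin{equation}\label{eq_round}
R_j=\{\,i\in Q : x_{ij}=1\,\},\qquad S_j=G_j\cup R_j^- .
\end{equation}

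\begin{lemma}\label{lemma_round}
For every guess, $(S_1,\dots,S_m)$ is a feasible solution with profit at least $(1-\epsilon)\,p(G)+\OPT_{\LP}$.
\end{lemma}

\begin{proof}
The sets $S_j$ are pairwise disjoint by construction. As all coefficients in $\LP$ are nonnegative, $G_j$ and $R_j$ satisfy \eqref{eq_three}. Part 2 of Lemma~\ref{lemma_three} gives $C(S_j)\le1$.

The solution $x$ has at most $|Q|+3m$ positive variables, and each job of $Q$ has at least one. So at most $3m$ jobs have two or more, and all other jobs are assigned or rejected integrally. Passing from $x$ to the sets $R_j$ therefore loses the profit of at most $3m$ cheap jobs, and passing to the sets $R_j^-$ loses at most $m$ more. Starting from the profit $p(G)+\OPT_{\LP}$, we lose at most $4m\cdot p(G)/k\le\epsilon\,p(G)$ in total.
\end{proof}

\begin{algorithm}[H]
\caption{PTAS for $(m,2)$-Flowshop-Packing with fixed $m$}\label{alg_ptas}
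Number the jobs in Johnson's order and let $k=\lceil4m/\epsilon\rceil$\;
\For{every guess $(G_1,\dots,G_m)$}{
  Find an optimal basic feasible solution $x$ of $\LP$\;
  Form the candidate $(S_1,\dots,S_m)$ by \eqref{eq_round}\;
}
\Return a most profitable candidate, with each $S_j$ processed in Johnson's order\;
\end{algorithm}

\begin{theorem}\label{thm_main}
For every $m\ge1$ and $\epsilon\in(0,1)$, Algorithm~\ref{alg_ptas} returns a feasible solution with profit at least $(1-\epsilon)\OPT$. Its running time is $(mn+1)^{\lceil4m/\epsilon\rceil}$ times a polynomial in $m$ and the input length. In particular, it is a PTAS for the $(m,2)$-Flowshop-Packing problem for every fixed $m$.
\end{theorem}

\begin{proof}
A guess is described by at most $k$ pairs of a job and a flowshop, so there are at most $(mn+1)^k$ tuples to try. Testing a tuple by Theorem~\ref{thm_johnson}, solving $\LP$ and rounding take polynomial time. Every candidate is feasible by Lemma~\ref{lemma_round}.

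Let $(S_1^*,\dots,S_m^*)$ be an optimal solution with union $S^*$. Let $G$ consist of the $\min\{k,|S^*|\}$ most profitable jobs of $S^*$, with ties broken arbitrarily. The sets $G_j=G\cap S_j^*$ form a guess. Every job $i\in S^*\setminus G$ is cheap for this guess, because if such a job exists, then $G$ has $k$ jobs, each with profit at least $p_i$.

By part 1 of Lemma~\ref{lemma_three}, placing $S_j^*\setminus G_j$ on flowshop $j$ for each $j$ and rejecting all other cheap jobs is feasible for $\LP$. Thus $\OPT_{\LP}\ge\OPT-p(G)$. By Lemma~\ref{lemma_round}, the candidate for this guess has profit at least
\[
(1-\epsilon)\,p(G)+\OPT-p(G)=\OPT-\epsilon\,p(G)\ge(1-\epsilon)\OPT .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec_conclusion}

We have given a short proof that $(m,2)$-Flowshop-Packing has a PTAS for every fixed $m$. Beyond Johnson's theorem, the only scheduling argument is Lemma~\ref{lemma_three}, which replaces the deadline by three knapsack constraints at the cost of one cheap job per flowshop. The rest is the classical rounding for multidimensional knapsack. The proof suggests two questions.
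\begin{enumerate}
\item How far can the exponent $\lceil4m/\epsilon\rceil$ be reduced?
\item Is there an analogue of Lemma~\ref{lemma_three} for three or more stages, where Johnson's order is no longer available?
\end{enumerate}

\end{document}
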